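# Minimal Teaching Curricula: Budget Search and Unbounded Interposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a learner prefers short programs and keeps what it has learnt in a library, the cost of teaching a set of concepts depends on the curriculum. Garcia-Piqueras and Hernández-Orallo find a minimal curriculum by going through the curricula and comparing programs up to a witness size limit $H$. We strengthen their theorem and establish its limits. We find a minimal curriculum, of size $T^*$, with fewer than $2^{T^*+1}$ runs of the learner, without their timing hypothesis and without first teaching each concept in isolation. For $n$ concepts the algorithm searches for at most $n2^{n-1}$ conditional teaching sizes, and in a suitable universal language a procedure guided by these sizes needs all of them. We also show that, in *every* efficiently universal language, one acquired concept can raise or lower the teaching size of another by more than any computable function. As a consequence, no computable choice of $H$ is sufficient. No algorithm approximates the minimal curriculum within any computable bound, even for two concepts.

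## 1 Introduction

Suppose that a *teacher* has several concepts to convey by examples, and that the *learner* keeps each of them as a primitive for those that follow. The teacher has to decide which concepts go together, and in which order, so that the examples take as few bits as possible.

For one concept in a universal language, this cost is the *teaching size* of Telle, Hernández-Orallo and Ferri [14]. Garcia-Piqueras and Hernández-Orallo [8] made it conditional on a library and discovered *interposition*: a library can make a concept harder to teach. Their final theorem [8, Theorem 5] states that an algorithm, $\mathbb I$-search, returns a minimal curriculum. The algorithm starts from the witnesses that teach each concept in isolation, prunes and scans a list of at least $n!$ curricula, and identifies programs that agree up to a witness size limit $H$. The theorem assumes that the given programs meet the time bound on all correct witnesses up to the total size of isolated teaching. It bounds neither the cost of the search nor $H$.

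The same authors later accelerated the search with A\* and heuristics based on description lengths [9]. Han et al. [10] study shortest paths and NP-hardness for a sequencing model whose costs come from success probabilities. Undecidability results are known for the teaching dimension of infinite classes [2,4], and Ferri et al. [7] discuss undecidable program equivalence as an obstacle for the teacher. To our knowledge, two questions remain open: (1) *How far can a library change a teaching size?* and (2) *What does it take to find a minimal curriculum, and which $H$ is large enough?*

Our first group of results answers the first question. The interposed library in [8, Proposition 2] is a look-up table that covers all the small witnesses, and the cost of teaching it is not controlled. Theorem 1 shows that, in every efficiently universal language and for every computable $g$, there are concepts with
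$$TS(c|b)>g\big(TS(b)+TS(c)\big),$$
and others with $TS(c)>g(TS(b)+TS(c|b))$. The learner's time bound is fixed in advance and may be a polynomial. Theorem 2 gives one language in which the conditional teaching sizes of $n$ concepts can follow any prescribed table.

Our second group of results improves [8, Theorem 5].

- Theorem 3 finds a minimal curriculum, of size $T^*$, with fewer than $2^{T^*+1}$ runs of the learner and no timing hypothesis. By Theorem 1, the witnesses from which $\mathbb I$-search starts are not bounded by any computable function of $T^*$.
- Theorem 4 shows that the worst-case number of conditional teaching sizes to be evaluated is exactly $n2^{n-1}$, even if all conditional description lengths are known.
- Theorem 5 shows that no algorithm comes within a computable bound of $T^*$, in any efficiently universal language. In particular, a sufficient $H$ cannot be computed.

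The last result needs more than the undecidability of program equivalence. The teacher only meets programs that the learner selects, and in an arbitrary language we have no control over how they behave outside their witnesses.

Several tools are classical. The algorithm combines dynamic programming over subsets [1,11] with Dijkstra's order of exploration [6], and counts its work in the manner of Levin search [12]. Shortest paths were applied to curricula in [9,10]. Theorem 1 combines incompressibility [13] with self-referential diagonalisation, as used in inductive inference [5].

## 2 Notation and background

We use the model of [8,14]. Strings are binary, $|x|$ is the length of $x$, and $\varepsilon$ is the empty string. Programs of a universal language $L$ are sequences of instructions from a finite alphabet, coded in binary. The length of $p$ in bits is $\ell(p)$. The order $\prec$ compares programs by length and then lexicographically.

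A *library* $B$ is a finite set of call-free programs, indexed in the order $\prec$. The instruction $@j$ runs the $j$th of them. Its index takes $\lceil\log_2|B|\rceil$ extra bits, and the steps of the call are charged to the caller. For a fixed library, fewer than $2^{k+1}$ programs have at most $k$ bits.

An *example set* $S$ is a finite set of pairs $\langle x,o\rangle$ with distinct inputs, where $o$ is a string or $\bot$. Its size $\delta(S)\ge1$ is its length in a prefix code that can be decoded in polynomial time. The order $\lessdot$ compares sets by size and then by code. We use two properties, which hold for Elias coding:

- $\delta(S)$ exceeds the length of every input in $S$, and does not decrease when examples are added.
- $\delta(\{\langle x,y\rangle\})$ depends only on $|x|$ and $|y|$, increases strictly with $|x|$, and is $O(|x|+|y|+1)$.

Fix a computable time bound $f$. For an input $x$ of $S$, a program is allowed $\max\{f(|x|),\rho|x|+o_S\}$ steps, where $\rho$ is a constant of the language and $o_S$ is the greatest output length in $S$. We write $p\vDash_f S$ if, within this time, $p$ gives each listed string output and does not halt on the inputs labelled $\bot$. The second term of the maximum ensures that a look-up table for $S$ is compatible with $S$.

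The *learner* $\Phi(S|B)$ returns the $\prec$-first program $p$, with library $B$, such that $p\vDash_f S$. It is total and computable. We omit $B$ when it is empty. The *Teaching Book* lists each program in the range of $\Phi$ together with the $\lessdot$-first set that produces it. We speak of *Book programs* and their *Book witnesses*.

In [8], teaching size is defined through equivalence of programs, while $\mathbb I$-search compares their time-bounded behaviour. We cover both.

**Definition 1.** Under the *exact test*, two programs, each run with its library, *match* if they compute the same partial function. A set $S$ is *correct* for $p$ if it is labelled by the function that $p$ computes. Under the *$H$-test*, two programs match if they are $f$-compatible with the same sets of size less than $H$, and $S$ is correct for $p$ if $p\vDash_fS$. The case $H=\infty$ is the *clocked test*.

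**Definition 2.** Fix a test. An *instance* is a list of call-free programs $p_1,\dots,p_n$, no two of which match, representing concepts $c_1,\dots,c_n$. For $A\subseteq[n]=\{1,\dots,n\}$, let $B_A=\{p_j:j\in A\}$. For $i\notin A$, a set $S$ *teaches $c_i$ given $A$* if $S$ is correct for $p_i$ and $\Phi(S|B_A)$ matches $p_i$. The least size of such a set is $TS(c_i|A)$, which is $\infty$ if there is none.

We abbreviate as usual to $TS(c)$ and $TS(c|b)$. A *curriculum* is a partition of $[n]$ into ordered *branches*. It *uses* the pair $(i,A)$ if $A$ is the set of predecessors of $i$ in its branch. Its size is the sum of $TS(c_i|A)$ over the $n$ pairs it uses. The least size of a curriculum is $T^*$.

Let $h$ be a total function. A program *follows $h$ up to $m$* if it outputs $h(x)$ within $f(|x|)$ steps whenever $|x|\le m$. It *$f$-computes* $h$ if this holds for all $m$. Three facts follow directly from Definition 1, for the exact and the clocked test.

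- **(F1)** If $p$ follows $h$ up to $m$, every set of size at most $m$ that is correct for $p$ is labelled by $h$.
- **(F2)** If $p$ follows $h$ up to $m$, every program that matches $p$ outputs $h(x)$ for $|x|\le m$.
- **(F3)** Two programs that $f$-compute the same function match.

## 3 Absolute teaching size and delayed concepts

We first introduce concepts that show their information only on long inputs. The language must be able to express them at a reasonable cost.

**Definition 3.** $L$ is *efficiently universal* if the following holds for every multitape Turing machine $\mathcal M$, which may call the program of a one-element library. There are a constant $\kappa$ and a polynomial $P$ such that, for all strings $e,r$ placed on two read-only tapes, some program of at most $\kappa(|e|+|r|+1)$ bits computes $x\mapsto\mathcal M(e,r,x)$. It takes at most $P(|x|+t)$ steps when $\mathcal M$ takes $t$ steps, calls included. It is call-free if $\mathcal M$ is.

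Ordinary programming languages with string constants satisfy this. We do not require program lengths to be optimal up to an additive constant.

Fix a universal Turing machine $U$ whose code $e$ is a self-delimiting machine description followed by an argument. It spends at least one step on each simulated step, and may print *marks*, at most one per step. Let $v_e(t)$ be the number of marks printed in its first $t$ steps. For a string $r=r_1r_2\cdots$, define the *delayed concept*
$$
h_{e,r}(x)=\begin{cases} r_k & \text{if $x$ has exactly $k$ ones and } 1\le k\le\min\{|r|,v_e(|x|)\},\\ 0&\text{otherwise.}\end{cases}
$$
Inputs of length $t$ thus show at most the first $v_e(t)$ bits of $r$.

**Lemma 1.** *Let $L$ be efficiently universal. There are an integer $\kappa\ge1$ and a polynomial $f_L(t)\ge\rho t+1$ such that, for all $f\ge f_L$ and all $e,r$:*

*(a) A call-free program of at most $\kappa(|e|+|r|+1)$ bits $f$-computes $h_{e,r}$.*

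*(b) If $p(\varepsilon)=r$ within $R\ge|r|$ steps and $v_e(R)=0$, then a program of at most $\kappa(|e|+1)$ bits $f$-computes $h_{e,r}$ with library $\{p\}$.*

*Proof.* A fixed machine counts the $k$ ones of $x$ and runs $U$ on $e$ for $|x|$ steps. If $1\le k\le v_e(|x|)$, it reads $r$ up to position $k$. This takes time polynomial in $|x|$ alone. For (b), a second machine obtains $r$ at that point by calling $p$ on $\varepsilon$. The call happens only if $v_e(|x|)\ge1$, hence only if $|x|>R$, so the time is again polynomial in $|x|$. Apply Definition 3 to both machines. ∎

We call $(L,f)$ *standard* if $L$ is efficiently universal and $f\ge f_L$ is computable.

For a Boolean function $h$, let $h[m]=\{\langle x,h(x)\rangle:|x|\le m\}$. Since $f(t)\ge\rho t+1$, a program is $f$-compatible with $h[m]$ exactly when it follows $h$ up to $m$. Let $\Delta(m)$ be the maximum of $\delta(h[m])$ over Boolean $h$. This function is computable and non-decreasing, and $\Delta(m)>m$.

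We obtain concepts of small teaching size by letting the learner choose them. Let $D$ be an example set without $\bot$. Under the exact test put $w(D)=D$. Under the clocked test let $w(D)$ be the $\lessdot$-first $S$ with $\Phi(S)\vDash_f D$; note that $S=D$ qualifies. In both cases put $\Psi(D)=\Phi(w(D))$. This map is computable.

**Lemma 2.** *Let $(L,f)$ be standard, and let $h$ be a Boolean function that is $f$-computed by a call-free program $p$.*

*(a) $\Psi(D)$ is a Book program, $\Psi(D)\vDash_fD$, and its concept has teaching size at most $\delta(D)$. Under the clocked test, its Book witness is a smallest set that teaches it.*

*(b) If $\Psi(h[m])$ follows $h$ up to $\Delta(m)$, then $\ell(\Psi(h[m]))\le\ell(p)$.*

*(c) For all large $m$, the program $\Psi(h[m])$ $f$-computes $h$.*

*Proof.* (a) By construction $\Psi(D)\vDash_f D$, the set $w(D)$ teaches $\Psi(D)$, and $\delta(w(D))\le\delta(D)$. Under the clocked test, if $\Phi(S)$ matches $\Psi(D)$ then $\Phi(S)\vDash_fD$, so $S$ does not precede $w(D)$.

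(b) The set $w(h[m])$ has size at most $\Delta(m)$, so it is labelled by $h$, by (F1). Hence $p$ is compatible with it.

(c) Let $p^*$ be the first call-free program that $f$-computes $h$. Each of its finitely many predecessors is incompatible with $h[m]$ for large $m$. So $\Phi(h[m])=p^*$ for all $m$ from some $m_0$ on, which settles the exact test. Under the clocked test, $w(h[m])$ never comes after $h[m_0]$. Thus $\Psi(h[m])$ ranges over finitely many programs, and those that do not $f$-compute $h$ are incompatible with $h[m]$ for large $m$. ∎

## 4 Conditional teaching size

### 4.1 Unbounded interposition and unbounded savings

The next theorem produces both extremes at once. The set $W$ can be read as a prediction that teaching $b$ first will help with $c$. The theorem finds a pair on which this prediction fails by any prescribed margin.

**Theorem 1.** *Let $(L,f)$ be standard, and fix the exact or the clocked test. Let $g$ be a computable function and $W$ a computably enumerable set of pairs of programs. There is an instance $(p_b,p_c)$ of Book programs, with $TS(b)$ and $TS(c)$ finite, for which one of the following holds:*

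1. *$(p_b,p_c)\in W$ and $TS(c|b)>g\big(TS(b)+TS(c)\big)$.*
2. *$(p_b,p_c)\notin W$, $TS(c|b)$ is finite, and $TS(c)>g\big(TS(b)+TS(c|b)\big)$.*

*Under the clocked test, the two Book witnesses have sizes $TS(b)$ and $TS(c)$.*

The concept $b$ will hand over a long random string, which a delayed concept shows block by block. If no further block ever appears, the library saves the long examples needed to show the last one. If another block does appear, the library interposes a program that anticipates it. We release a new block when $W$ predicts that the library helps.

*Proof.* We may assume that $g$ is non-decreasing and $g(t)\ge t$.

**Parameters.** For an integer $u$, put $J=2^{2^u}$, $k_0=0$ and
$$k_j=\kappa(J+k_{j-1})+2j+3\qquad(1\le j\le J).$$
Let $\mathcal R$ be the set of strings of length $k_J$ with a $1$ at each of the positions $k_1,\dots,k_J$. For $r\in\mathcal R$, let $b_r=\Psi(\{\langle\varepsilon,r\rangle\})$. Let $\sigma$ be the common size of these singletons, and put
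$$R=\max\{f(0),k_J\},\qquad G(m)=g(\sigma+\Delta(m)).$$
Then $G$ is non-decreasing and $G(m)\ge\Delta(m)>m$. By Lemma 2(a), $b_r$ has teaching size at most $\sigma$ and outputs $r$ on $\varepsilon$ within $R$ steps.

We describe a machine with argument $1^u$. By Kleene's recursion theorem it may use its own description, and hence its full code $e$, which has length $u+O(1)$. Write $h_r=h_{e,r}$, and write $h^j_r$ for the delayed concept given by $e$ and the first $k_j$ bits of $r$. The machine can evaluate these functions on any $x$, by running $U$ on $e$ for $|x|$ steps.

**The machine.** It performs stages $j=1,\dots,J$ and then halts. Stage $j$ has three steps.

1. Let $a_j$ be the maximum of $R$ and all numbers recorded in earlier stages. Wait for $G(a_j)$ steps. Then print marks until there are $k_j$ in total. Compute, by self-simulation, the least $t_j$ with $v_e(t_j)=k_j$.
2. For every $r\in\mathcal R$, compute $d_{j,r}=\Phi(h_r[a_j]\,|\,\{b_r\})$.
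3. Search in parallel, over all $r\in\mathcal R$ and $m\ge t_j$, for the following events:
   - **(E1)** $d_{j,r}$, with library $\{b_r\}$, does not follow $h_r^j$ up to $m$.
   - **(E2)** $q=\Psi(h^j_r[m])$ follows $h^j_r$ up to $G(m)$, and $(b_r,q)\in W$.

   When the first event for $r$ is found, declare $r$ *settled* in this stage and record that $m$. End the stage as soon as at least half of $\mathcal R$ is settled.

Steps 1 and 2 always terminate. Both events are semidecidable, so step 3 is effective, although it may last forever.

Fix $u$ so large that $N=2^{\kappa(|e|+1)+1}$ satisfies $8N<J$. This is possible because $N=2^{O(u)}$. It also gives $|e|+1\le J$. Call a program with a one-element library *short* if it has at most $\kappa(|e|+1)$ bits. There are fewer than $N$ short programs.

The wait in step 1 gives $v_e(G(a_j))\le k_{j-1}$ whenever stage $j$ begins. In particular $v_e(R)=0$. We draw three consequences.

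- **(A)** If stage $j$ begins, then $h_r$ and $h^{j-1}_r$ agree on inputs of length at most $G(a_j)$. If stage $j$ ends and records $m$, then $h_r$ and $h^j_r$ agree on inputs of length at most $G(m)$. The second claim follows from $m\le a_{j+1}$, or from $h^J_r=h_r$ when $j=J$.
- **(B)** For $0\le j\le J$, a call-free program of at most $\kappa(J+k_j)$ bits $f$-computes $h^j_r$. This is Lemma 1(a).
- **(C)** If $S$ is labelled by $h_r$, then $\Phi(S|\{b_r\})$ is short. This follows from Lemma 1(b).

**Good strings.** Given a call-free program $q$ and $1\le j\le J$, take the least $t\ge k_j$ with $q(1^{k_j}0^{t-k_j})=1$. The *$j$th reading* of $q$ is the string of values $q(1^i0^{t-i})$ for $i=1,\dots,k_j$, provided that $t$ exists and these values are bits. No time bound is imposed here.

Call $r$ *good* if, for every $j$, its first $k_j$ bits are not the $j$th reading of any call-free program of at most $\kappa(J+k_{j-1})$ bits. For uniform $r\in\mathcal R$, that prefix is uniform over $2^{k_j-j}$ values. So the fraction of strings that are not good is at most
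$$\sum_{j=1}^J 2^{\kappa(J+k_{j-1})+1-(k_j-j)}=\sum_{j=1}^J2^{-j-2}<\frac14 .$$

If stage $j$ begins, then $t_j\ge k_j$, and $h_r(1^{k_j}0^{t-k_j})=1$ exactly when $t\ge t_j$. A call-free program that agrees with $h_r$ up to length $t_j$ therefore has the first $k_j$ bits of $r$ as its $j$th reading. This proves:

- **(D)** If $r$ is good and stage $j$ begins, no call-free program of at most $\kappa(J+k_{j-1})$ bits outputs $h_r(x)$ for all $|x|\le t_j$.

**1st case: some stage $j$ never ends.** No further marks are printed, so $h_r=h_r^j$ for every $r$. More than half of $\mathcal R$ is never settled in this stage. Choose a good $r$ among those strings.

By (B) and Lemma 2(c), there is $m\ge t_j$ such that $p_c=\Psi(h_r[m])$ $f$-computes $h_r$. Put $p_b=b_r$. Since (E2) never occurs for $r$, we have $(p_b,p_c)\notin W$. Since (E1) never occurs, $d_{j,r}$ $f$-computes $h_r$. By (F3), the set $h_r[a_j]$ teaches $c$ given $b$, so $TS(c|b)\le\Delta(a_j)$.

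Suppose that $S$ teaches $c$ without a library and $\delta(S)\le G(a_j)$. By (F1) and (A), $S$ is labelled by $h_r^{j-1}$. By (B), $\Phi(S)$ has at most $\kappa(J+k_{j-1})$ bits. By (F2) it computes $h_r$, contradicting (D). Hence
$$TS(c)>G(a_j)=g(\sigma+\Delta(a_j))\ge g\big(TS(b)+TS(c|b)\big),$$
which is alternative 2.

**2nd case: all stages end.** In each stage, more than a quarter of $\mathcal R$ is both good and settled. So some good $r$ is settled in more than $J/4>2N$ stages. Fix this $r$.

Suppose that (E1) settles $r$ in stage $j$, with recorded number $m$. By (A), $d_{j,r}$ does not follow $h_r$ up to $m$. For $j'>j$, the program $d_{j',r}$ follows $h_r$ up to $a_{j'}\ge m$, so it differs from $d_{j,r}$. All these programs are short, by (C). Thus (E1) settles $r$ in fewer than $N$ stages, and (E2) settles it in more than $N$ stages.

For each stage $j$ of the latter kind, let $m_j$ be the recorded number and $q_j=\Psi(h^j_r[m_j])$. By (A), $q_j$ follows $h_r$ up to $G(m_j)>t_j$. By (B) and Lemma 2(b),
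$$\ell(q_j)\le\kappa(J+k_j).$$
If $j<j'$ are two such stages, (D) for stage $j'$ shows that $q_j$ fails to output $h_r(x)$ for some $|x|\le t_{j'}$. By (F2), $q_j$ does not match $q_{j'}$.

Matching is an equivalence relation, and there are more programs $q_j$ than short programs. So some $q_j$ is matched by no short program with library $\{b_r\}$. Put $p_b=b_r$ and $p_c=q_j$. Then $(p_b,p_c)\in W$, and $TS(c)\le\Delta(m_j)$ by Lemma 2(a).

Let $S$ be correct for $p_c$, with $\delta(S)\le G(m_j)$. By (F1) it is labelled by $h_r$. By (C), $\Phi(S|\{p_b\})$ is short, so it does not match $p_c$. Hence
$$TS(c|b)>G(m_j)=g(\sigma+\Delta(m_j))\ge g\big(TS(b)+TS(c)\big),$$
which is alternative 1.

In both cases $p_b(\varepsilon)=r$, whereas $p_c$ outputs $0$ on $\varepsilon$ within $f(0)$ steps. So the two programs do not match. Both are values of $\Psi$, and Lemma 2(a) gives the remaining claims. ∎

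Taking $W$ to be the set of all pairs, and then the empty set, separates the two effects.

**Corollary 1.** *For every standard $(L,f)$ and every computable $g$, there are concepts in the Teaching Book with $TS(c|b)>g(TS(b)+TS(c))$. There are also concepts in the Teaching Book with $TS(c)>g(TS(b)+TS(c|b))$.*

The first inequality allows $TS(c|b)=\infty$. All the other teaching sizes in the corollary are finite.

### 4.2 Arbitrary tables of teaching sizes

*Do the conditional teaching sizes of several concepts obey some order relation that a search could exploit?* In general they do not. A *table* assigns a natural number $\tau(i,A)$ to each of the $n2^{n-1}$ pairs with $i\in[n]$ and $A\subseteq[n]\setminus\{i\}$.

**Theorem 2.** *There is an efficiently universal language $L^*$ with the following property, for every computable $f$ above a fixed polynomial. For all $n,M\ge2$ there is a strictly increasing function $\theta$, with $\theta(t)>t$ and $\theta(0)=O(2^n\log M)$, such that every table $\tau$ with values at most $M$ has an instance of Book programs satisfying*
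$$TS(c_i|A)=\theta(\tau(i,A))\qquad\text{for all }(i,A).$$
*This holds under the exact test and under every $H$-test with $\theta(M)<H\le\infty$. Each $p_i$ $f$-computes $c_i$. The length $K(c_i|A)$ of a shortest program for $c_i$ with library $B_A$ depends only on $n$, $M$ and $|A|$.*

*Proof.* **The language.** Start from any efficiently universal $L$. Add instructions $\mathsf g,\mathsf d,\mathsf t,\#$ and two instructions that spell binary strings, with $\mathsf d$ before $\mathsf t$ in the alphabet. Let $\beta$ be the number of bits per instruction.

A *key* is a string $y$ of even length whose first half, padded if necessary, lists in self-delimiting binary some $n$, some $i\in[n]$ and a row $\tau(i,\cdot)$. Its second half is arbitrary. We require $|y|>n(n+1)$, and call $i$ the *number* of the key. The programs of $L^*$ are of two kinds.

A *general* program is $\mathsf g\,p\,\#^{8\ell_L(p)}$, where $p$ is a program of $L$, possibly with calls, and $\ell_L(p)$ is its length in $L$. It runs as $p$ does, in the same time. Lengths grow only linearly, so $L^*$ is efficiently universal.

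A *special* program has the form
$$\mu\;y\;@j_1\cdots@j_k\;\#^{(n-k)(n+1)},$$
where $\mu\in\{\mathsf d,\mathsf t\}$, $y$ is a key for $(n,i,\tau(i,\cdot))$, $0\le k<n$ and $j_1<\dots<j_k$. On input $x$ it outputs $\varepsilon$ if $|x|<|y|$, which it detects in $O(|x|+1)$ steps. Otherwise it makes its calls on $x$ and continues as follows.

- If $\mu=\mathsf t$, it outputs $y$.
- If $\mu=\mathsf d$, it checks that the calls returned keys whose numbers form a set $A\subseteq[n]\setminus\{i\}$, and that $|x|<|y|+\tau(i,A)$. It outputs $y$ if both checks succeed, and $\varepsilon$ otherwise.

**The instance.** Choose an even $s=O(2^n\log M)$, depending only on $n$ and $M$, such that the first half of any key we need fits in $s/2$ bits, $s>n(n+1)$ and $n2^{n-s/4}<1$. Let $y_i$ be a key of length $s$ for the $i$th row of $\tau$. Choose the second halves independently and uniformly. Put
$$p_i=\mathsf t\,y_i\,\#^{n(n+1)},\qquad x_{i,A}=0^{s+\tau(i,A)},\qquad\theta(t)=\delta(\{\langle0^{s+t},0^s\rangle\}).$$
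Thus $c_i(x)=y_i$ for $|x|\ge s$, and $c_i(x)=\varepsilon$ otherwise. The function $\theta$ has the stated properties. With any library $B_A$, special programs with key $y_i$ run in time bounded by a fixed polynomial in $|x|$, because their main work happens only when $|x|\ge s>n$. We take $f$ above that polynomial.

Fix $(i,A)$. A general program of at most $2\beta s$ bits has $\ell_L(p)\le s/4$, so there are fewer than $2^{s/4+1}$ of them. Their outputs on $x_{i,A}$ with library $B_A$ are independent of the second half of $y_i$. The probability that one of them outputs $y_i$ is therefore below $2^{1-s/4}$. The sum over all pairs $(i,A)$ is below $1$. Fix keys for which this happens for no pair.

**The teaching sizes.** With library $B_A$, a call takes fewer than $\beta(n+1)$ bits. So special programs with key $y_i$ become strictly shorter as $k$ grows, and all have at most $\beta(1+s+n(n+1))\le2\beta s$ bits. The first two of them call the whole library. Denote them by $q_{\mathsf d}\prec q_{\mathsf t}$.

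The program $q_{\mathsf d}$ follows $c_i$ on inputs shorter than $x_{i,A}$, but outputs $\varepsilon$ on $x_{i,A}$. Special programs with other keys never output $y_i$. By the choice of keys, $q_{\mathsf t}$ is therefore the first program that outputs $y_i$ on $x_{i,A}$. It $f$-computes $c_i$.

It follows that $K(c_i|A)=\ell(q_{\mathsf t})$, which depends only on $n$, $M$ and $|A|$. It also follows that $\{\langle x_{i,A},y_i\rangle\}$ teaches $c_i$ given $A$, with size $\theta(\tau(i,A))$. For $A=\emptyset$ we have $q_{\mathsf t}=p_i$, so $p_i$ is a Book program.

Under each test in the statement, a program that matches $p_i$ outputs $y_i$ on $x_{i,A}$. In particular, no two of the $p_i$ match. Now let $S$ teach $c_i$ given $A$. It is labelled by $c_i$, and $\Phi(S|B_A)$ does not precede $q_{\mathsf t}$. So $q_{\mathsf d}$ is incompatible with $S$, and $S$ contains an example $\langle x,y_i\rangle$ with $|x|\ge|x_{i,A}|$. Hence $\delta(S)\ge\theta(\tau(i,A))$. ∎

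## 5 Minimal curriculum: budget search and its limits

### 5.1 Minimal curriculum algorithm: budget search

The algorithm raises a budget one bit at a time and records which libraries a single branch can reach within it. A *check* asks whether $S$ teaches $c_i$ given $A$. Checks are computable under an $H$-test with finite $H$. Under the other tests we treat them as a subroutine. All checks for one pair $(A,S)$ share a single run of the learner.

> **Algorithm: budget search**
>
> **Input:** an instance $p_1,\dots,p_n$ and a test.
>
> Label $\emptyset$ with $d(\emptyset)=0$. For $t=1,2,\dots$:
>
> 1. For every labelled $A$ with $d(A)<t$, every $S$ with $\delta(S)=t-d(A)$, and every $i\notin A$ such that $A\cup\{i\}$ is unlabelled, check whether $S$ teaches $c_i$ given $A$. If it does, label $A\cup\{i\}$ with $d(A\cup\{i\})=t$ and store $(A,i,S)$.
> 2. Let $F$ be the least sum of labels over the partitions of $[n]$ into labelled sets, or $\infty$ if there is none. If $F\le t$, stop.
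>
> **Output:** the stored branches of a partition attaining $F$, their witnesses, and $F$.

**Theorem 3.** *For every universal language, every computable $f$, each test of Definition 1 and every instance with $T^*<\infty$, budget search returns a minimal curriculum and its size. Moreover:*

1. *It runs the learner fewer than $2^{T^*+1}$ times, with at most $n$ checks per run. Its remaining work takes time $2^{T^*}\mathrm{poly}(T^*)$.*
2. *It makes at most one witness search for each of the $n2^{n-1}$ pairs $(i,A)$, and never continues that search past the first witness.*
3. *For an instance under the clocked test, every sufficiently large finite $H$ gives the same run as $H=\infty$.*

*Proof.* Let $D(A)$ be the least size of a single branch consisting of the elements of $A$. A library does not depend on the order in which it was acquired. So $D(\emptyset)=0$, and for non-empty $A$,
$$D(A)=\min_{i\in A}\big\{D(A\setminus\{i\})+TS(c_i|A\setminus\{i\})\big\}.$$

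We claim that after round $t$ the labelled sets are exactly those with $D(A)\le t$, and that $d=D$ on them. This holds initially. A set that receives the label $t$ has $D\le t$ by the recurrence, and has $D>t-1$ because it was unlabelled. Conversely, let $D(A)=t$ and let $i$ attain the minimum. Witnesses have positive size, so $A\setminus\{i\}$ is already labelled. Round $t$ tries an optimal witness for $c_i$ given $A\setminus\{i\}$, unless it has labelled $A$ before reaching it. This proves the claim.

Now $T^*$ is the least sum of $D$ over the partitions of $[n]$. Hence $F\ge T^*$ in every round, and $F=T^*$ in round $T^*$. The algorithm stops in exactly that round, with a minimal curriculum.

For part 1, let $z(A)$ be the concatenation of the codes of the witnesses along the stored branch for $A$. It has $d(A)$ bits. A pair $(A,S)$ is considered only in round $d(A)+\delta(S)\le T^*$. Assign to it the string $z(A)$ followed by the code of $S$.

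This string determines the pair. The prefix code splits it uniquely into example sets, and the last one is $S$. Each earlier set teaches at most one concept given its predecessors, because no two $p_i$ match. So the earlier sets determine $A$. There are fewer than $2^{T^*+1}$ strings of length at most $T^*$, which bounds the number of runs.

The same argument shows that the strings $z(A)$ are distinct. Hence $\sum_A2^{-d(A)}\le T^*+1$. Enumerating all candidate codes of length at most $T^*-d(A)$, for every labelled $A$, thus takes time $2^{T^*}\mathrm{poly}(T^*)$.

For step 2 we use a result of Björklund et al. [3]: for two functions $\varphi,\psi$ from subsets of $[n]$ to $\{0,\dots,M\}$, the convolution $X\mapsto\min_{Y\subseteq X}(\varphi(Y)+\psi(X\setminus Y))$ can be computed in time $2^n\mathrm{poly}(n,M)$. Give unlabelled sets the value $t+1$ and convolve $n$ copies of $d$, truncating at $t+1$. The value at $[n]$ is $\min\{F,t+1\}$, and a partition is recovered by tracing back. Since $n\le T^*$, part 1 follows.

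For part 2, the checks for a fixed $(i,A)$ go through example sets in order of size and cease once $A\cup\{i\}$ is labelled.

For part 3, the clocked run makes finitely many checks. Programs that match under the clocked test match for every $H$. Programs that do not match are separated by some example set, and hence by every large $H$. ∎

Budget search does not need the witnesses that teach the concepts in isolation. This matters because, by Corollary 1, their total size can exceed any computable function of $T^*$ in every standard $(L,f)$. The work of producing the input of $\mathbb I$-search therefore admits no bound like the one in part 1.

Budget search also dispenses with the pruning step of $\mathbb I$-search, which needs a rule for ties. That step discards branches starting with $y\to x$ when $TS(y|x)\le TS(y)$ and $TS(x|y)\ge TS(x)$. In Theorem 2, take $n=3$, $\tau(3,\{1,2\})=0$ and all other entries equal to $1$. The condition then holds for every ordered pair, and applying it in both directions discards every minimal curriculum.

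### 5.2 Lower bounds: the number of teaching sizes

*Could a good heuristic always leave some conditional teaching sizes unevaluated?* Consider procedures that know $n$ and all the values $K(c_i|A)$, and that obtain further information on the instance only by asking for values $TS(c_i|A)$.

**Theorem 4.** *Let $L^*$ and $f$ be as in Theorem 2, let $n\ge2$, and fix the exact or the clocked test. In the worst case:*

1. *A deterministic procedure that finds a minimal curriculum asks for all $n2^{n-1}$ values.*
2. *A randomised procedure that succeeds with probability at least $2/3$ asks for at least $\frac23n2^{n-1}-n$ values.*
3. *For every $C\ge1$, a deterministic procedure that finds a curriculum of size at most $C\,T^*$ asks for $\Omega(\sqrt n\,2^n)$ values.*

*Proof.* We apply Theorem 2. For fixed $n$ and $M$, the values $K(c_i|A)$ say nothing about the table.

For part 1, take $M=2$ and the table with all entries $1$, under which all curricula tie. Suppose that the procedure returns $\pi$ without asking for $(i,A)$. Some curriculum uses this pair and, since $n\ge2$, some curriculum avoids it. If $\pi$ uses it, change its entry to $2$. Otherwise change it to $0$. The procedure still returns $\pi$, which is no longer minimal.

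For part 2, lower one uniformly chosen entry of the same table to $0$. The minimal curricula are those that use this pair. Fix the random choices of a procedure that asks at most $q$ questions. It succeeds only if the lowered pair is among those it asks for, or among the $n$ that its output uses, on the unchanged table. This has probability at most $(q+n)/(n2^{n-1})$.

For part 3, put $k=\lceil n/2\rceil$ and choose $M>Cn\theta(0)$. This is possible because $\theta(0)=O(2^n\log M)$. Set $\tau(i,A)=M$ if $|A|=k$, or if $A=\emptyset$ and $i\ne1$. Set all other entries to $0$. Call $(i,A)$ a *candidate* if $|A|=k$ and $1\in A$. There are $\binom{n-1}{k-1}(n-k)=\Theta(\sqrt n\,2^n)$ candidates, and a curriculum uses at most one of them.

If one candidate is lowered to $0$, then $T^*=n\theta(0)$. Every curriculum that avoids this candidate has size greater than $M$: either it has a branch that does not start with $1$, or it is a single branch and uses another pair with $|A|=k$. If the procedure leaves two candidates unasked on the unchanged table, we lower one that its output avoids, and the procedure fails. ∎

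The count in Theorem 3(2) is thus best possible for such procedures, including A\* with a heuristic computed from conditional description lengths.

### 5.3 Lower bounds: the witness size limit

Theorem 3(3) says that a sufficient $H$ exists. We now show that it cannot be computed, and that no other effective method can take its place. This time the language is arbitrary.

**Theorem 5.** *Let $(L,f)$ be standard, fix the exact or the clocked test, and let $g$ be computable. No algorithm, given the Book entries of an instance of two concepts with finite teaching sizes, always returns a curriculum of size at most $g(T^*)$. Under the clocked test this holds even if both Book witnesses are promised to be optimal.*

*Proof.* We may assume that $g$ is non-decreasing. Given an algorithm, let $W$ be the set of pairs $(p_b,p_c)$ of Book programs on whose entries it returns $\{b\to c\}$. The Teaching Book can be generated effectively, so $W$ is computably enumerable. Take the instance provided by Theorem 1.

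In alternative 1 the algorithm returns $\{b\to c\}$, whose size is at least
$$TS(c|b)>g\big(TS(b)+TS(c)\big)\ge g(T^*).$$
In alternative 2 it returns no curriculum, or it returns $\{b,c\}$ or $\{c\to b\}$. Both of these have size at least
$$TS(c)>g\big(TS(b)+TS(c|b)\big)\ge g(T^*).$$
Under the clocked test, the last sentence of Theorem 1 shows that the instance meets the promise. ∎

In particular, whatever computable rule sets $H$ from the input, any effective implementation of $\mathbb I$-search or budget search fails on some pair of concepts by any prescribed computable margin.

## 6 Conclusions and future work

Given a test for matching programs, a minimal curriculum can be found with fewer than $2^{T^*+1}$ runs of the learner, however costly the concepts are in isolation. In the worst case, a search guided by conditional teaching sizes has to evaluate all of them. No computable limit $H$ can replace the test, because the benefit and the harm of a single library primitive exceed every computable bound in every efficiently universal language.

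Some questions remain. We do not know whether the exponent $T^*$ is best possible. Theorem 4 uses a language built for the purpose, and it would be interesting to know which tables occur in every language. Under the exact test, we have not shown that Theorem 5 survives the promise of optimal Book witnesses. Finally, restricted languages with decidable equivalence make budget search fully effective. Their structure may also exclude the tables of Section 4.2, and so allow worst-case guarantees for heuristics such as those of [9].

## References

1. Bellman, R.: Dynamic programming treatment of the travelling salesman problem. J. ACM 9, 61–63 (1962)
2. Beros, A.A., Gao, Z., Zilles, S.: Classifying the arithmetical complexity of teaching models. arXiv:1610.08590 (2016)
3. Björklund, A., Husfeldt, T., Kaski, P., Koivisto, M.: Fourier meets Möbius: fast subset convolution. In: STOC, pp. 67–74 (2007)
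4. Caro, M.C.: From undecidability of non-triviality and finiteness to undecidability of learnability. arXiv:2106.01382 (2021)
5. Case, J., Smith, C.: Comparison of identification criteria for machine inductive inference. Theoret. Comput. Sci. 25, 193–220 (1983)
6. Dijkstra, E.W.: A note on two problems in connexion with graphs. Numer. Math. 1, 269–271 (1959)
7. Ferri, C., Garigliotti, D., Håvardstun, B.A.T., Hernández-Orallo, J., Telle, J.A.: When redundancy matters: machine teaching of representations. arXiv:2401.12711 (2024)
8. Garcia-Piqueras, M., Hernández-Orallo, J.: Conditional teaching size. arXiv preprint (July 2021). Conference version: Optimal teaching curricula with compositional simplicity priors. In: ECML PKDD (2021)
9. Garcia-Piqueras, M., Hernández-Orallo, J.: Heuristic search of optimal machine teaching curricula. Machine Learning 112 (2023)
10. Han, Z., Chen, Y., Jiang, J., Shi, T., Stevens, K.A.: Stochasticity is not the hard part: reduction and complexity in instructional sequencing over prerequisite DAGs. arXiv:2608.05455 (2026)
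11. Held, M., Karp, R.M.: A dynamic programming approach to sequencing problems. J. SIAM 10, 196–210 (1962)
12. Levin, L.A.: Universal sequential search problems. Probl. Inf. Transm. 9, 265–266 (1973)
13. Li, M., Vitányi, P.: An Introduction to Kolmogorov Complexity and Its Applications, 3rd edn. Springer (2008)
14. Telle, J.A., Hernández-Orallo, J., Ferri, C.: The teaching size: computable teachers and learners for universal languages. Machine Learning 108, 1653–1675 (2019)
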